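# Injective neural operator layers can always be continuously discretized

Claude

*Autonomous unpublished manuscript*

**Abstract.** Furuya, Puthawala, de Hoop and Lassas showed that the diffeomorphisms of a Hilbert space cannot all be discretized by finite-dimensional diffeomorphisms in a continuous way, while strongly monotone neural operator layers can. We show that for layers, injectivity alone is enough. We construct one scheme that assigns smooth finite-dimensional diffeomorphisms to every injective layer, depends continuously on the layer, and converges uniformly on balls together with the inverses. No monotonicity, differentiability or Lipschitz bound is assumed. We then characterize the layers that have invertible discretizations: they are exactly the cell-like ones. Finally, up to a reflection, a bilipschitz layer is approximated on a ball by finite-rank strongly monotone blocks whose number is polynomial in the bilipschitz constant and the reciprocal accuracy, and independent of resolution and smoothness. All three results follow from an explicit construction that turns approximately invertible maps into diffeomorphisms, with constants that do not depend on the dimension.

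## 1 Introduction

A neural operator [13] is defined on a function space but evaluated on finite-dimensional subspaces. When the operator is invertible, as in a generative model, its discretizations should be invertible too. They should also vary continuously with the operator, which changes during training.

Furuya, Puthawala, de Hoop and Lassas [8] asked whether this can be arranged. For general diffeomorphisms of a Hilbert space they proved that it cannot. For strongly monotone layers
$$F(x)=x+T_2G(T_1x),\qquad T_1,T_2\text{ compact},$$
they proved that orthogonal projection works. Their impossibility proof uses a path of linear operators that leaves the class of layers. It therefore does not decide the question for invertible layers in general. We answer that question affirmatively.

The difficulty is a mismatch of rates. The truncation of an injective layer to $n$ modes is almost invertible, with a defect that may tend to zero arbitrarily slowly. Theorems of geometric topology replace an almost invertible map of $\mathbb R^n$ by a homeomorphism, but only if the defect is below a threshold that depends on $n$. The defect need never reach that threshold.

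We remove the dependence on $n$ by using $16n+17$ further modes as workspace. These modes cannot be assumed to vanish. On a ball of the Hilbert space they carry arbitrary data, which must be returned almost unchanged.

### 1.1 Related work

Besides the results above, [8] factors a $C^1$ bilipschitz layer into strongly monotone layers and approximates these by finite-rank blocks. The bound on the number of blocks involves the $C^2$ norm of the layer. The factorization of Bartlett, Evans and Long [2] also depends on second-order smoothness. David, Romney and Schul [6] need no smoothness, but they discard a set of small measure and their bounds depend on the dimension.

Injective neural operators are studied in [9]. Finite-dimensional approximation on compact sets, without invertibility, holds in great generality [16]. Zhang, Gao, Unterman and Arodz [22] represent homeomorphisms by invertible networks after padding the input with zeros. Such a construction gives no control when the added coordinates are nonzero.

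If $G$ is Lipschitz, the classical Lyapunov–Schmidt reduction turns a single injective layer into a finite-dimensional homeomorphism. It applies beyond a resolution determined by $\operatorname{Lip}(G)$, a quantity that uniform convergence does not control. It is unavailable when $G$ is only continuous.

In a fixed dimension, the relevant approximation theorems are due to Connell [5] (see also [15]), Siebenmann [19], Chapman and Ferry [4], and Quinn [17]. Their infinite-dimensional counterparts [7] produce homeomorphisms that need not be finite-rank perturbations of the identity.

Our construction borrows Stallings' engulfing of dual skeleta [20], Klee's use of a graph to separate points [12], and the repetition that makes an h-cobordism a product after crossing with a circle (see [18]). The applications use the Alexander trick [1] and a finite form of the cancellation in Kuiper's theorem [14]. The new ingredient is engulfing in four explicit moves, with general position replaced by an error-correcting code of Kashin type [11]. This makes the construction both continuous in its input and uniform in the dimension.

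### 1.2 Our contributions

1. All injective layers admit a single continuous discretization by smooth diffeomorphisms (Theorem 1). Its error bound does not involve the stability of the inverse (Proposition 1).
2. A layer has invertible discretizations if and only if it is cell-like (Theorem 2).
3. The number of finite-rank strongly monotone blocks needed to approximate a bilipschitz layer is independent of resolution and smoothness (Theorem 3).
4. These results rest on a dimension-free approximation theorem (Theorem 4 and Corollary 2).

## 2 Definitions and notation

### 2.1 Spaces and maps

Let $X$ be a real, separable, infinite-dimensional Hilbert space with a fixed orthonormal basis. The first $n$ basis vectors span $V_n$, and $P_n$ is the orthogonal projection onto $V_n$. Hilbert norms are written $|\cdot|$. The closed ball of radius $R$ about $0$ in $E$ is $B_E(R)$, or $B(R)$ when $E$ is clear.

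The letter $V$ denotes a finite-dimensional subspace of $X$. We write $e_V\to0$ as $V\to X$ if $\sup_{V\supset V_n}|e_V|\to0$ as $n\to\infty$. The group $\operatorname{Diff}^\infty(V)$ carries the topology of uniform convergence of all derivatives on compact sets.

A map is *$L$-bilipschitz* if it changes distances by factors in $[1/L,L]$. A map $Id+B$ with $\operatorname{Lip}(B)\le\epsilon<1$ is strongly monotone, with constant $1-\epsilon$.

**Definition 1 (Cell-like map).** A continuous map $F:X\to X$ is *cell-like* if each fiber $F^{-1}(y)$ is nonempty, compact, and contractible to a point within each of its neighborhoods.

**Definition 2 ($\eta$-equivalence).** A continuous self-map $F$ of a Hilbert space is an *$\eta$-equivalence* if there are a continuous map $U$ and a homotopy $E_s$ from $E_0=Id$ to $E_1=U\circ F$ such that
$$|F(U(y))-y|\le\eta,\qquad |F(E_s(x))-F(x)|\le\eta\qquad\text{for all }x,y,s.$$

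### 2.2 Neural operator layers

**Definition 3 (Layer).** A *layer* is a map $F=Id+K$ with $K=T_2\circ G\circ T_1$, where $T_1,T_2$ are compact linear operators on $X$ and $G:X\to X$ is continuous and bounded. The set of injective layers, with the topology of uniform convergence on balls, is denoted by $\mathcal N$.

This includes the layers of [8], where $G$ is bounded, Lipschitz and $C^1$. For a layer we put
$$D=\sup_X|K|,\qquad \tau_n=\sup_X|K-P_nK|,\qquad \tau_n'(R)=\sup_{B_X(R)}|K-K\circ P_n|.$$

**Lemma 1.** *Let $F$ be a layer.*

1. *$F$ is surjective, proper, closed, and uniformly continuous on balls. Moreover, $\tau_n\to0$ and $\tau'_n(R)\to0$.*
2. *If $F\in\mathcal N$, then $F^{-1}$ is uniformly continuous on balls.*
3. *Let $F\in\mathcal N$, and let $F'$ be a continuous injective self-map of a closed subspace $E$ such that $F'-Id$ maps balls to relatively compact sets. Suppose $|F'-F|\le\eta\le1$ on $B_E(R+D+1)$. Then $|F'^{-1}-F^{-1}|\le\omega^*(\eta)$ on $B_E(R)$, where $\omega^*$ is the modulus of continuity of $F^{-1}$ on $B_X(R+1)$.*

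The proof is in Appendix A.1.

## 3 Discretization of invertible neural operators

### 3.1 Every injective layer can be continuously discretized

Following [8], we say that maps $F_V:V\to V$ *approximate* $F$ if
$$\lim_{V\to X}\ \sup_{x\in B_V(R)}|F_V(x)-F(x)|=0\qquad\text{for every }R>0. \tag{A}$$

**Theorem 1 (Continuous discretization).** *For every finite-dimensional subspace $V\subset X$ there is a continuous map*
$$\mathcal N\to\operatorname{Diff}^\infty(V),\qquad F\mapsto F_V,$$
*such that, for every $F\in\mathcal N$, the maps $F_V$ approximate $F$ and the maps $F_V^{-1}$ approximate $F^{-1}$.*

The proof is in Appendix A.3. Uniform convergence of the layers on balls thus gives convergence of all derivatives of their discretizations, including the Jacobian determinants.

Two features of the formalism of [8] are not imposed here. We do not ask for compatibility with its morphisms, and our continuity refers to convergence on all balls rather than on each ball separately. The proof of the no-go theorem [8, Theorem 2] uses only (A) and the present form of continuity. So the conclusion of Theorem 1 is false for the class of all diffeomorphisms of $X$.

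The theorem passes to deep operators whose pointwise operations respect the grid.

**Corollary 1.** *Let $M_1,\dots,M_k$ be homeomorphisms of $X$ that are uniformly continuous on balls. Suppose they all map $V_m$ onto itself for every $m$ in an infinite set. Let $F_1,\dots,F_k$ be layers such that*
$$H=M_k\circ F_k\circ\dots\circ M_1\circ F_1$$
*is injective. Then each $F_i$ is injective. Replacing each $F_i$ by $(F_i)_{V_m}$ gives homeomorphisms of these $V_m$ that approximate $H$ and depend continuously on $F_1,\dots,F_k$.*

For example, take $X=L^2([0,1]^d;\mathbb R^c)$ with the Haar basis. Then $M_i$ may be a leaky ReLU followed by an invertible matrix.

### 3.2 The discretizable layers are the cell-like ones

A limit of invertible maps need not be injective. The next theorem identifies all the layers that arise as such limits.

**Theorem 2 (Characterization).** *For a layer $F$, the following are equivalent.*

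- *(a) $F$ is approximated by smooth diffeomorphisms $F_V:V\to V$.*
- *(b) $F$ is approximated by continuous injections $F_V:V\to V$.*
- *(c) $F$ is cell-like.*

The implication (b)⇒(c) is a variant of the Aronszajn–Browder–Gupta theorem [3]. The substance is the converse, a finite-rank Hilbert space analogue of Siebenmann's theorem [19]. The proof is in Appendix A.4.

### 3.3 Depth is independent of resolution and smoothness

In the next theorem $G$ need not be bounded or differentiable.

**Theorem 3 (Uniform depth).** *There is an absolute constant $C$ with the following property. Let $F=Id+T_2\circ G\circ T_1$ be $L$-bilipschitz, with $T_1,T_2$ compact and $G$ Lipschitz. Let $R>0$ and $\delta,\epsilon\in(0,1)$. Then there are a finite-dimensional subspace $V$ with orthogonal projection $P_V$, an integer*
$$J\le \epsilon^{-1}(2L/\delta)^C,$$
*and smooth maps $B_1,\dots,B_J:V\to V$ with $\operatorname{Lip}(B_j)\le\epsilon$, such that*
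$$\sup_{B_X(R)}\big|F-(Id+B_JP_V)\circ\dots\circ(Id+B_1P_V)\circ A\big|\le\delta R.$$
*Here $A$ is the identity or a reflection in a hyperplane.*

The bound on $J$ does not involve $\dim V$, the singular values of $T_1$ and $T_2$, or $\operatorname{Lip}(G)$. One depth therefore serves all $L$-bilipschitz layers at a given relative accuracy. The proof is in Appendix A.5.

### 3.4 A dimension-free construction of diffeomorphisms

The results above follow from a finite-dimensional statement. Fix $n\ge1$, $R\ge1$ and $r\in(0,1]$.

**Definition 4 (Transport).** A *transport* is a continuous map
$$\gamma:B_{\mathbb R^n}(R)\times[0,1]^2\to\mathbb R^n\qquad\text{with}\qquad\gamma(x,a,a)=x.$$
Its *tracks* are the curves $\{(\gamma(x,a,b),b):b\in[0,1]\}$, one for each $(x,a)$. Two points of $\mathbb R^n\times[0,1]$ are *one step apart* if they coincide or both lie within distance $r$ of a single track. We write $\Omega(x)$ for the set of points that can be reached from $(x,1)$ in at most eight steps.

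The model is $\gamma(x,a,b)=f_b^{-1}(f_a(x))$, where $f_a$ is an isotopy with $f_0=Id$. The value $f_a(x)$ is constant along tracks. Hence, for small $r$, the relation $(x',0)\in\Omega(x)$ forces $x'$ to be close to $f_1(x)$. A general transport need not be injective in any variable.

**Theorem 4.** *There is a map $\gamma\mapsto h_\gamma\in\operatorname{Diff}^\infty(\mathbb R^n\times\mathbb R^{16n+17})$, continuous for the uniform norm on transports, with the following properties.*

1. *Suppose $\Omega(x)\subset B(R)\times[0,1]$ and $|w|\le R$. Then $(x',w')=h_\gamma(x,w)$ satisfies*
$$(x',0)\in\Omega(x),\qquad |w'-w|\le r.$$
2. *Suppose $\gamma$ is $\Lambda$-Lipschitz and $\epsilon\in(0,1)$. Then $h_\gamma$ is a composition of at most $\epsilon^{-1}(2R(1+\Lambda)/r)^C$ smooth maps $Id+B$ with $\operatorname{Lip}(B)\le\epsilon$. The constant $C$ is absolute.*

The proof is in Appendix A.2; here is the idea. One auxiliary variable $t$ serves as the isotopy parameter. The others form a vector $y$, viewed at a very small scale.

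If half the coordinates of $y$ are nearly integers, a copy of $(x,t)$ can be stored in $y$ and read back. Such points can then be moved along their own tracks without collisions. If fewer than half are nearly integers, a fixed periodic stretch puts the other coordinates near integers.

Combining the two cases gives a diffeomorphism that moves all relevant points below $t=0$, in four steps. We compose it with a downward shift and iterate. This carries a long range of values of $t$ through the isotopy, and each point is affected by at most two iterations.

**Corollary 2.** *Let $f:\mathbb R^n\to\mathbb R^n$ be an $\eta$-equivalence, $\eta>0$, with $f-Id$ bounded. On any given ball of $\mathbb R^{17(n+1)}$, the map $f\times Id$ is within $17\eta$ of a smooth diffeomorphism of $\mathbb R^{17(n+1)}$.*

For these maps, this is a stable version of the Chapman–Ferry approximation theorem [4] with a constant independent of $n$.

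## 4 Quantitative approximation

The truncation $Id+P_nKP_n$ has error at most $\tau_n+\tau'_n(R)$ on $B_X(R)$, but need not be injective. The scheme of Theorem 1 obeys a bound of the same kind, with a fixed multiple of the number of modes.

**Proposition 1.** *Let $F=Id+K\in\mathcal N$ with $\operatorname{Lip}(K)\le\Lambda$. Let $n$ be the largest integer with $V_{17(n+1)}\subset V$. If $n\ge R+32D+16$, then*
$$\sup_{B_V(R)}|F_V-F|\le 32(1+\Lambda)\tau_n+\tau'_n(R)+32(1+\Lambda+D)2^{-n}.$$

No modulus of continuity of $F^{-1}$ appears. The proof is in Appendix A.3.

## 5 Conclusion

For neural operator layers, injectivity suffices for continuous invertible discretization, and cell-likeness is the exact condition for invertible discretization of a single layer. For bilipschitz layers, refining the discretization need not increase the depth.

The constants in the construction are large, and we do not propose it as a practical algorithm. We have not determined the best dependence of $J$ on $L$ and $\delta$, and Theorem 3 gives no bound on the rank. The proof of Theorem 1 uses the boundedness of $G$ to deform $F$ to the identity. We do not know whether that theorem holds for continuous $G$ of arbitrary growth.

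## A Proofs

### A.1 Proof of Lemma 1

(1) The set $K(X)$ is relatively compact, so $\tau_n\to0$. For the same reason, if $F(x_j)$ converges then a subsequence of $x_j$ converges. Hence $F$ is proper and closed. Schauder's fixed point theorem, applied to $x\mapsto y-K(x)$, gives surjectivity.

The map $G$ is uniformly continuous on the compact set $\overline{T_1B_X(R)}$. So $K$ is uniformly continuous on $B_X(R)$. Since $T_1P_n\to T_1$ in operator norm, also $\tau'_n(R)\to0$.

(2) Preimages of balls are bounded. Let $x_j,x'_j$ be bounded sequences with $F(x_j)-F(x'_j)\to0$. Any subsequence has a further subsequence along which they converge weakly, say to $x$ and $x'$. Then $K(x_j)\to K(x)$ and $K(x'_j)\to K(x')$ in norm. Thus $F(x)=F(x')$, so $x=x'$, and therefore $x_j-x'_j\to0$.

(3) For $y\in B_E(R)$, the compact map $v\mapsto y+v-F'(v)$ sends $B_E(R+D+1)$ into itself. A fixed point $v$ satisfies $F'(v)=y$ and $|F(v)-y|\le\eta$. Hence $|v-F^{-1}(y)|\le\omega^*(\eta)$. ∎

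### A.2 Proof of Theorem 4

Let $Z=\mathbb R^n\times\mathbb R$, with points $z=(x,t)$. Put
$$\bar t=\min\{1,\max\{0,t\}\},\qquad \bar z=(x,\bar t),\qquad Q=B(R)\times[-3,3],\qquad \Delta=2R+22.$$
Let $N=16(n+1)$, and let $Y$ be $\mathbb R^N$ with the Hilbert norm $\|y\|=N^{-1/2}|y|$. We work on $Z\times Y$. A point $p=(x,t,y)$ is called *inner* if $|x|\le R$.

#### A.2.1 Storing a point of $Z$ in $Y$

The first lemma is a standard property of Gaussian matrices. We write $1_Iy$ for $y$ with the coordinates outside $I$ set to zero.

**Lemma 2.** *There are an absolute constant $c_0\in(0,1]$ and a linear map $\iota:Z\to Y$ such that*
$$\|\iota z\|\le|z|,\qquad \|1_I\iota z\|\ge c_0|z|\quad\text{whenever }|I|\ge N/8.$$

*Proof.* Let $m=n+1$, and let $\Gamma$ be an $N\times m$ standard Gaussian matrix. Its expected operator norm is at most $\sqrt N+\sqrt m=5\sqrt m$ [21]. So its norm is at most $12\sqrt m$ with probability at least $7/12$.

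Fix a unit vector $z$, a set $I$ of size $2m$, and $\theta\in(0,1)$. Bounding the Gaussian density by its maximum gives
$$\mathbb P\big(|1_I\Gamma z|\le\theta\sqrt{2m}\big)\le(e\theta^2)^m.$$
The unit sphere has a $\theta/24$-net with at most $(72/\theta)^m$ points, and there are at most $2^{16m}$ sets $I$. For a small absolute $\theta$, the union bound $(2^{16}\cdot72e\theta)^m$ is below $1/2$.

Some $\Gamma$ therefore has norm at most $12\sqrt m$ and satisfies
$$|1_I\Gamma z|\ge\theta\sqrt{2m}-\theta\sqrt m/2\ge\theta\sqrt m/2$$
for all unit $z$ and all $|I|\ge2m$. Take $\iota=\Gamma/3$ and $c_0=\theta/24$. ∎

Define, in this order,
$$\lambda_1=\frac1{8\Delta},\qquad \rho_1=\frac{c_0\lambda_1r}8,\qquad \lambda_2=\frac{\rho_1}{8\Delta},\qquad \rho_2=\frac{c_0\lambda_2r}8 .$$
We use three closed subsets of $Y$:

- $\Sigma$ consists of the vectors with at least $N/2$ integer coordinates.
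- $\Sigma_1$ consists of the vectors with at least $3N/4$ integer coordinates.
- $\Sigma_2=\{u\in\Sigma:\operatorname{dist}(u,\Sigma_1)\ge\rho_1/2\}$.

**Lemma 3 (Decoding).** *For $i=1,2$ there is a smooth $(c_0\lambda_i)^{-1}$-Lipschitz map $\zeta_i:Y\to Q$ such that*
$$|\zeta_i(y+\lambda_i\iota z)-z|\le r/4\qquad\text{if }z\in Q\text{ and }\operatorname{dist}(y,\Sigma_i)\le\rho_i.$$

*Proof.* We claim that for $u,u'\in\Sigma_i$ and $z,z'\in Q$,
$$\|(u+\lambda_i\iota z)-(u'+\lambda_i\iota z')\|\ge c_0\lambda_i|z-z'|. \tag{1}$$
Suppose not. Then $\|u-u'\|\le2\lambda_i\Delta\le1/4$. Let $I$ and $I'$ be the sets of integer coordinates of $u$ and $u'$.

We have $|I\cap I'|\ge N/4$. This is clear for $i=1$. If it failed for $i=2$, then $|I\cup I'|>3N/4$. Replacing the coordinates of $u$ in $I'$ by those of $u'$ would give a point of $\Sigma_1$ within $2\lambda_2\Delta=\rho_1/4$ of $u$. This is impossible for $u\in\Sigma_2$.

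On $I\cap I'$ the differences $u_j-u'_j$ are integers, and at most $N\|u-u'\|^2\le N/16$ of them are nonzero. So $u$ and $u'$ agree on at least $N/8$ coordinates. Lemma 2, applied to these coordinates, gives (1), a contradiction.

By (1), the rule $u+\lambda_i\iota z\mapsto z$ defines a $(c_0\lambda_i)^{-1}$-Lipschitz map on $\Sigma_i+\lambda_i\iota Q$. Kirszbraun's theorem extends it to $Y$ with the same constant. Compose the extension with the nearest-point projection onto the convex set $Q$, and mollify with error at most $r/8$. The resulting map $\zeta_i$ has decoding error at most $r/8+\rho_i/(c_0\lambda_i)=r/4$. ∎

Let $S$ be the time-one map of the system
$$\dot y_j=-\rho_2^{-1}\sin^2(\pi y_j),\qquad j=1,\dots,N.$$
We let $S$ act on $Z\times Y$ without changing $z$. The integers are equilibria, so $\|Sy-y\|\le1$.

Between two integers, $\cot(\pi y_j)$ increases at the rate $\pi/\rho_2>2\cot(\pi\rho_2)$. Hence each interval $[k,k+1-\rho_2]$, $k\in\mathbb Z$, is mapped into $[k,k+\rho_2]$. For every $j$, either $y_j$ or $(Sy)_j$ is therefore within $\rho_2$ of an integer. One of these alternatives holds for at least half the indices, so
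$$\operatorname{dist}(y,\Sigma)\le\rho_2\quad\text{or}\quad\operatorname{dist}(Sy,\Sigma)\le\rho_2\qquad\text{for every }y\in Y. \tag{2}$$
Nothing so far depends on $\gamma$.

#### A.2.2 Pushing along tracks

Fix a sign $\pm$. For $q=(x,t)\in Q$ and $s\in[0,1]$, put
$$d(q,s)=\gamma\big(x,\bar t,\overline{t\pm7s}\big)-x.$$
Extend $d$ to $Z\times\mathbb R$ by nearest-point projection onto $Q\times[0,1]$. Let $\omega_d$ be its modulus of continuity, and let $\nu>0$ be the unique solution of
$$\nu+\omega_d(2\nu)=r/8.$$
The left side increases with slope at least one, so $\nu$ depends continuously on $\gamma$.

Convolve $d$ with a product of standard mollifiers of radius $\nu$, one in $q$ and one in $s$. The result $\hat d$ is within $r/8$ of $d$. Define
$$c(q,s)=q+\big(\hat d(q,s)-\hat d(q,0),\ \pm7s\big).$$
Then $c$ is smooth, $c(q,0)=q$, and $c$ depends continuously on $\gamma$ together with all its derivatives. Since $d(q,0)=0$, the point $\overline{c(q,s)}$ lies within $r/4$ of the track of $\bar q$, for all $q\in Q$ and $s\in[0,1]$.

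Fix a smooth function $\beta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$. For $i=1,2$, the *push* $\Pi_i^\pm$ is the time-one map of
$$\dot z=\beta\big(|z-c(q,s)|/r\big)\,\partial_sc(q,s),\qquad \dot y=-\lambda_i\iota\dot z,\qquad\text{where }q=\zeta_i(y+\lambda_i\iota z). \tag{3}$$
This vector field is smooth and bounded. So $\Pi_i^\pm$ is a smooth diffeomorphism, and it depends continuously on $\gamma$.

The quantity $y+\lambda_i\iota z$ is conserved by (3). Hence $q$ is constant along each trajectory. This gives four properties.

**(P1)** The push does not decrease $\pm t$.

**(P2)** If $z\in Q$ and $\operatorname{dist}(y,\Sigma_i)\le\rho_i$, the push changes $t$ by $\pm7$. Indeed, Lemma 3 gives $|z-q|\le r/4$, so the $Z$-component of the trajectory is $z+c(q,s)-q$.

**(P3)** The push and its inverse move $\bar z$ by at most one step, and they fix all points with $|t|\ge11$. To see this, let $O$ be the open $r/2$-neighborhood of the curve $c(q,[0,1])$. Among points with the given value of $y+\lambda_i\iota z$, those with $z\notin O$ are equilibria. Thus a nonconstant trajectory has $z\in O$ at all times. For $z\in O$, we have $|t|<11$, and $\bar z$ is within $r$ of the track of $\bar q$.

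**(P4)** If a point and its image are both inner, then $y$ changes by at most $\lambda_i\Delta\le1/8$. This follows from the conservation law, because $z$ changes by at most $\Delta$.

#### A.2.3 Engulfing in four pushes

Set
$$g^\pm=\Pi_1^\pm\circ\Pi_2^\pm,\qquad g=S^{-1}\circ g^-\circ S\circ(g^+)^{-1}.$$
The map $g$ has six factors, four of which are pushes or their inverses. It is the identity on $\{|t|\ge11\}$, and so it maps $\{|t|<11\}$ onto itself.

**Lemma 4.** *Suppose that $p$ and its successive images under the six factors of $g$ are inner. If $t(p)\le3$, then $t(g(p))<-3$.*

*Proof.* We first prove the following statement for points $p_0=(z,y)$ such that $\Pi_2^\pm(p_0)$ is inner:
$$z\in Q,\quad \operatorname{dist}(y,\Sigma)\le\rho_2\quad\Longrightarrow\quad \pm t(g^\pm(p_0))>3. \tag{4}$$
By symmetry, take the minus sign. Choose $u\in\Sigma$ with $\|y-u\|\le\rho_2$. If $u\in\Sigma_2$, then $\Pi_2^-$ lowers $t$ to at most $-4$, and (P1) gives the conclusion.

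If $u\notin\Sigma_2$, write $\Pi_2^-(p_0)=(z',y')$. By (P4),
$$\operatorname{dist}(y',\Sigma_1)\le\rho_1/2+\rho_2+\lambda_2\Delta\le\rho_1.$$
If $t'<-3$, use (P1). Otherwise $z'\in Q$, and $\Pi_1^-$ lowers $t'$ by $7$. This proves (4).

Now let $p_0=(g^+)^{-1}(p)=(x,t,y)$. By (P1), $t\le3$. If $t<-3$, the lemma follows from (P1).

Otherwise $(x,t)\in Q$. Since $t(g^+(p_0))\le3$, the plus case of (4) shows that $\operatorname{dist}(y,\Sigma)>\rho_2$. By (2), $\operatorname{dist}(Sy,\Sigma)\le\rho_2$. The minus case of (4), applied to $S(p_0)$, finishes the proof. ∎

#### A.2.4 Returning the auxiliary variables

Fix an increasing smooth diffeomorphism $\kappa$ of $\mathbb R$ such that
$$\kappa(t)=t\ \text{ on }[0,1],\qquad \kappa(t)=t-9\ \text{ for }t\le-3\text{ and for }t\ge11.$$
Let it act on the variable $t$. It preserves $\bar z$. The map $\Phi=\kappa\circ g$ is the translation $t\mapsto t-9$ on $\{|t|\ge11\}$.

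Let $k\ge2$, and consider a point $(x,t,y)$ with $2\le t<9k-7$ and $\Omega(x)\subset B(R)\times[0,1]$. We follow it through $k$ applications of $\Phi$.

After at most $k-2$ translations we have $t\in[2,11)$, while $\bar z$ is still $(x,1)$. The next two applications of $\Phi$ contain eight pushes or inverse pushes. By (P3), every point met during them has $\bar z\in\Omega(x)$, and is therefore inner.

After the first of these two applications, $t\in(-20,2)$. Lemma 4 applies during the second, and afterwards $t\in(-29,-12)$. In particular $\bar t=0$, and all later applications are translations.

The two exceptional applications change $t$ by $-18$, up to an error of at most $22$. They change $y$ by at most $2(2+4/8)=5$. Let $h$ be $\Phi^k$ followed by the translation $t\mapsto t+9k$. We have shown that
$$h(x,t,y)=(x',t',y'),\qquad (x',0)\in\Omega(x),\qquad |t'-t|+\|y'-y\|\le27.$$

Identify $\mathbb R^{16n+17}$ isometrically with $\mathbb R\times Y$, and put $\mu=r/27$. Define
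$$\Xi(x,w)=\big(x,\ (2+R/\mu,0)+w/\mu\big).$$
Let $k$ be the least integer with $9k-7>2+2R/\mu$, and set $h_\gamma=\Xi^{-1}\circ h\circ\Xi$. This diffeomorphism depends continuously on $\gamma$ and has property 1.

#### A.2.5 Counting the blocks

Suppose $\gamma$ is $\Lambda$-Lipschitz. Call a quantity *polynomial* if it is at most an absolute power of $2R(1+\Lambda)/r$. The numbers $1/\lambda_i$, $1/\rho_i$, $1/\mu$ and $k$ are polynomial.

The maps $d$ and $c$ are $C(1+\Lambda)$-Lipschitz, so $1/\nu$ is polynomial. The derivative $\partial_sc$ is bounded by $C(1+\Lambda)$. It is also $C(1+\Lambda)/\nu$-Lipschitz in $q$. No dimension enters here, because $\partial_s$ falls on a one-dimensional mollifier. By Lemma 3, the field (3) has a polynomial Lipschitz constant in space.

The field defining $S$ is $\pi/\rho_2$-Lipschitz. The map $\kappa$ is the time-one map of the velocity field of the isotopy $(1-s)Id+s\kappa$, which has an absolute Lipschitz constant. Inverses are obtained by reversing time. Conjugation by $\Xi$ multiplies Lipschitz constants by at most $1/\mu$.

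Thus $h_\gamma$ is a composition of $7k+1$ time-one maps of smooth $M$-Lipschitz fields, with $M$ polynomial. By Gronwall's inequality, the flow of such a field over a time interval of length $1/j$ has the form $Id+B$ with $\operatorname{Lip}(B)\le e^{M/j}-1$. Taking $j=\lceil2M/\epsilon\rceil$ proves property 2. ∎

### A.3 Proofs of Theorem 1, Proposition 1 and the corollaries

#### A.3.1 Transports from rescaling

In this subsection $X$ may also be finite-dimensional. Let $F=Id+K$, where $K$ is uniformly continuous on balls and $|K|\le D$. Suppose $F$ is an $\eta$-equivalence, $\eta\ge0$, with data $U,E_s$. Let $W\subset X$ be an $n$-dimensional subspace with orthogonal projection $P$. Fix $\alpha_0,r\in(0,1]$.

For $a\in[0,1]$, put $\alpha=\max\{a,\alpha_0\}$ and
$$F_a(x)=\alpha F(x/\alpha),\qquad U_a(x)=\alpha U(x/\alpha),\qquad E_{a,s}(x)=\alpha E_s(x/\alpha).$$
Each $F_a$ is an $\eta$-equivalence with these data. Also $F_1=F$ and $|F_0-Id|\le\alpha_0D$.

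For $a,b\in[0,1]$, let $b^*$ be the point of $[b-r,b+r]$ nearest to $a$. For $x\in W$ define
$$\tilde\gamma(x,a,b)=\begin{cases}E_{a,|b-a|/r}(x),&|b-a|\le r,\\ U_{b^*}(F_a(x)),&|b-a|\ge r,\end{cases}\qquad\qquad\gamma=P\tilde\gamma.$$
The two formulas agree when $|b-a|=r$, and $\gamma(x,a,a)=x$. So $\gamma$ restricts to a transport on any ball. Moreover,
$$|F_{b^*}(\tilde\gamma(x,a,b))-F_a(x)|\le\eta. \tag{5}$$
Since $F_a(x)=x+\alpha K(x/\alpha)$, inequality (5) gives
$$|\tilde\gamma(x,a,b)-x|\le2D+\eta,\qquad \tau^*:=\sup|\tilde\gamma-\gamma|\le2\sup|K-PK|+\eta. \tag{6}$$

Given $R>0$, put $R_1=R+16(2D+\eta+1)$. The map $(x,\alpha)\mapsto x+\alpha K(x/\alpha)$ is uniformly continuous on $B_X(2R_1)\times(0,1]$. Indeed, its second term is uniformly small for small $\alpha$, and $K$ is uniformly continuous on balls. Let $\omega$ be its modulus of continuity. It does not depend on $W$, $\alpha_0$ or $r$.

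**Lemma 5.** *Apply Theorem 4 to $\gamma$, with the given $r$ and any radius $R_*\ge R_1$. If $|x|,|w|\le R$, then $(x',w')=h_\gamma(x,w)$ satisfies*
$$|x'-F(x)|\le16\eta+16\,\omega(\tau^*+2r)+\alpha_0D,\qquad |w'-w|\le r.$$

*Proof.* By (6), one step changes the first coordinate by at most $2(2D+\eta+1)$. Hence $\Omega(x)\subset B(R_1)\times[0,1]$, and property 1 of Theorem 4 applies.

Suppose $(\xi,b')\in\Omega(x)$ is within $r$ of a track point $(\gamma(x_0,a,b),b)$. Then it is within $\tau^*+2r$ of $(\tilde\gamma(x_0,a,b),b^*)$, whose first coordinate lies in $B_X(2R_1)$. By (5),
$$|F_{b'}(\xi)-F_a(x_0)|\le\eta+\omega(\tau^*+2r). \tag{7}$$
So one step changes the value of the map $(\xi,b')\mapsto F_{b'}(\xi)$ by at most twice the right side of (7).

Eight steps lead from $(x,1)$ to $(x',0)$. The values at these points are $F(x)$ and $F_0(x')$, and $|F_0(x')-x'|\le\alpha_0D$. ∎

#### A.3.2 Proof of Theorem 1

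Given $V$, let $n\ge1$ be the largest integer with $V_{17(n+1)}\subset V$. If there is none, set $F_V=Id$.

For $F\in\mathcal N$, use the construction above with
$$U=F^{-1},\quad E_s=Id,\quad \eta=0,\quad W=V_n,\quad \alpha_0=2^{-n},\quad r=16^{-n},\quad R_*=n.$$
Let $F_V$ act as $h_\gamma$ on $V_{17(n+1)}$ and as the identity on the orthogonal complement of that space in $V$.

*Continuity.* Here $\gamma(x,a,b)=P_nF_{b^*}^{-1}(F_a(x))$. If $F^{(j)}\to F$ in $\mathcal N$, then $(F^{(j)})^{-1}\to F^{-1}$ uniformly on balls, by Lemma 1(3). The scaling factors are at least $2^{-n}$, so the transports converge uniformly on $B(R_*)\times[0,1]^2$. Theorem 4 gives $F^{(j)}_V\to F_V$.

*Approximation.* Let $v\in B_V(R)$, and write $v=x+w$ with $x=P_nv$. Then
$$F(v)=F(x)+w+K(v)-K(x).$$
For $n\ge R+32D+16$, Lemma 5 and (6) yield
$$|F_V(v)-F(v)|\le16\,\omega(2\tau_n+2r)+2^{-n}D+r+\tau'_n(R). \tag{8}$$
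This tends to zero as $n\to\infty$, which proves (A). Lemma 1(3), with $E=V$, gives the approximation of $F^{-1}$. ∎

#### A.3.3 Proof of Proposition 1

We sharpen (7). Each $F_a$ is $(1+\Lambda)$-Lipschitz. For $|\xi|\le n$, the map $a\mapsto F_a(\xi)$ is $(D+\Lambda n2^n)$-Lipschitz. Thus the term $\omega(2\tau_n+2r)$ in (8) may be replaced by
$$(1+\Lambda)(2\tau_n+r)+2r(D+\Lambda n2^n).$$
Since $r=16^{-n}$, we have $r\le2^{-n}/8$ and $2rn2^n\le2^{-n}$. Substituting in (8) gives the stated bound. ∎

#### A.3.4 Proofs of Corollaries 1 and 2

In Corollary 1, all factors of $H$ are surjective. If a composition of surjections is injective, so is every factor. Hence $F_i\in\mathcal N$. All factors are uniformly continuous on balls, and therefore bounded on balls. Approximation follows from Theorem 1 by induction on $k$. Continuity holds because composition is continuous for locally uniform convergence on $V_m$.

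For Corollary 2, apply Lemma 5 with $X=W=\mathbb R^n$, so that $\tau^*=0$. Choose $\alpha_0$ and $r$ so small that $16\,\omega(2r)+\alpha_0D+r\le\eta$. ∎

### A.4 Proof of Theorem 2

The implication (a)⇒(b) is immediate.

**(b)⇒(c).** The fiber $C=F^{-1}(y)$ is nonempty and compact, by Lemma 1. Let $O$ be an open neighborhood of $C$. Since $F$ is closed, there is $\theta\in(0,1]$ such that $|F(v)-y|<\theta$ implies $v\in O$.

Put $R=|y|+D+2$. Choose $n$ so large that the following hold, with $f=F_{V_n}|_{B_{V_n}(R)}$:

- $|y-P_ny|\le\theta/8$.
- $|F-y|\le\theta/8$ on every segment $[v,P_nv]$ with $v\in C$.
- $|f-F|\le\theta/8$ on $B_{V_n}(R)$.

The segments deform $C$ into $P_nC$ within $O$. Let $B'$ be the closed ball in $V_n$ with center $P_ny$ and radius $3\theta/8$. It contains $f(P_nC)$.

For $y'\in B'$, the map $v\mapsto y'+v-f(v)$ sends $B_{V_n}(R)$ into itself. By Brouwer's theorem, $B'$ lies in the range of $f$. As $f$ is a homeomorphism onto its range, $f^{-1}(B')$ is contractible. This set contains $P_nC$, and it lies in $O$ because $|F-y|\le5\theta/8$ on it. Hence $C$ contracts within $O$.

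**(c)⇒(a).** We use Haver's theorem [10]: a closed surjection between separable metric absolute neighborhood retracts whose fibers have property $UV^\infty$ is a fine homotopy equivalence.

Property $UV^\infty$ means that every neighborhood of the fiber contains a smaller neighborhood that contracts within it. For a compact subset of $X$ this follows from Definition 1. Indeed, open subsets of $X$ are absolute neighborhood retracts, so a contraction of the fiber extends to a neighborhood. Applied to the cover of $X$ by open balls of diameter $\eta$, the conclusion of Haver's theorem says that $F$ is an $\eta$-equivalence, for every $\eta>0$.

Define $F_V$ as in A.3.2, but use data $U,E_s$ with $\eta=2^{-n}$. Let $\omega$ be the modulus from A.3.1 for $\eta=1$. For large $n$, Lemma 5 and (6) bound the error on $B_V(R)$ by
$$16\cdot2^{-n}+16\,\omega(2\tau_n+2^{-n}+2r)+2^{-n}D+r+\tau'_n(R).$$
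This tends to zero. ∎

### A.5 Proof of Theorem 3

After conjugating by a dilation, we may assume $R=1$. We make four approximations, each with error at most $\delta/4$ on the unit ball. Maps of a subspace are extended by the identity on its orthogonal complement.

**Step 1: truncation.** Write $K=T_2\circ G\circ T_1$. Since $G$ is Lipschitz and $P_nT_2\to T_2$ in operator norm, we have $\operatorname{Lip}(K-P_nK)\to0$. For large $n$, the map $f=P_nF|_{V_n}$ is therefore $L_0$-bilipschitz, with $L_0=2L$. Its range is closed, and it is open by invariance of domain, so $f$ is onto.

Also $P_nKP_n\to K$ uniformly on balls. Hence $f\times Id$ is within $\delta/4$ of $F$ for large $n$.

**Step 2: normalization.** By Rademacher's theorem, $f$ is differentiable at some $x_0$ with $L_0|x_0|\le\delta/4$. Replace $f$ by
$$x\mapsto f(x_0+Ax)-f(x_0),$$
where $A$ is the identity or a reflection, chosen to make the derivative at $0$ have positive determinant. The original map is recovered within $\delta/4$ by composing with $A$ and a translation. The translation is a single block, with constant $B_j$.

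We may thus assume that $f(0)=0$ and $\det Df(0)>0$.

**Step 3: an isotopy of bounded speed.** Put $\theta=\delta/(4L_0)$. There is a finite chain $Id=f_0,f_1,\dots,f_M=f$ of $L_0$-bilipschitz homeomorphisms fixing $0$ such that
$$|f_j(x)-f_{j-1}(x)|\le\theta|x|\qquad\text{for }|x|\le1.$$
To construct it, use the polar decomposition to join $Id$ to $Df(0)$ through matrices with singular values in $[1/L_0,L_0]$. By differentiability, we can then pass to $f(sx)/s$ for a small $s$. Finally, increase $s$ to $1$ in small geometric steps, using
$$|f(sx)/s-f(s'x)/s'|\le2L_0|1-s'/s|\,|x|.$$

The length $M$ is uncontrolled, but it will affect only the rank. Take $2M+1$ copies of $\mathbb R^n$, with coordinates $u_0,\dots,u_M,v_1,\dots,v_M$, where $u_M$ is the original variable. Define two maps:

- $\Psi$ applies $f_j$ to $u_j$ and $f_j^{-1}$ to $v_j$, for $1\le j\le M$.
- $\Psi'$ applies $f_{j-1}$ to $v_j$ and $f_{j-1}^{-1}$ to $u_{j-1}$, for $1\le j\le M$.

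The composition $\Psi\circ\Psi'$ applies $f$ to $u_M$ and fixes the other $u_j$. On the unit ball it moves each $v_j$ by at most $L_0\theta|v_j|$. It is therefore within $\delta/4$ of $f\times Id$.

After a permutation of coordinates, each of $\Psi$ and $\Psi'$ has the form $\phi\times\phi^{-1}\times Id$, where $\phi$ is $L_0$-bilipschitz and fixes $0$. Let $\Theta_a$ be the rotation of pairs $(u,v)$ through the angle $\pi a/2$, with $\Theta_1(u,v)=(v,-u)$. The maps
$$(\phi\times Id)\circ\Theta_a^{-1}\circ(\phi^{-1}\times Id)\circ\Theta_a,\qquad a\in[0,1],$$
join $Id$ to $\phi\times\phi^{-1}$. They are $L_0^2$-bilipschitz, and their value at $x$ is $\pi L_0^2|x|$-Lipschitz in $a$.

Composing the two isotopies gives homeomorphisms $\mathcal F_a$ that fix $0$, with $\mathcal F_0=Id$ and $\mathcal F_1=\Psi\circ\Psi'$. With $L_1=7L_0^4$, they are $L_1$-bilipschitz and satisfy
$$|\mathcal F_a(x)-\mathcal F_b(x)|\le L_1|a-b|\,|x|.$$

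**Step 4: application of Theorem 4.** In dimension $(2M+1)n$, apply the theorem with
$$\gamma(x,a,b)=\mathcal F_b^{-1}(\mathcal F_a(x)),\qquad\text{radius }R_*=2L_1^2,\qquad r=\frac{\delta}{200L_1^3}.$$
This transport is $3L_1^4R_*$-Lipschitz.

The function $\ell(x,a)=\mathcal F_a(x)$ has a constant value $y$ on each track. Within distance $r$ of that track,
$$|\ell-y|\le L_1^2r(1+|y|).$$
If this neighborhood contains a point with $|\ell|\le L_1+1$, then $1+|y|\le2L_1$. A step from such a point therefore changes $\ell$ by at most $4L_1^3r$.

For $|x|\le1$ we have $|\ell(x,1)|\le L_1$. By induction over the eight steps,
$$|\ell-\mathcal F_1(x)|\le32L_1^3r\le1\qquad\text{on }\Omega(x).$$
In particular, $\Omega(x)\subset B(R_*)\times[0,1]$. Since $\ell(x',0)=x'$, property 1 of Theorem 4 shows that $h_\gamma$ is within $32L_1^3r+r\le\delta/4$ of $\mathcal F_1\times Id$ on the unit ball.

Realize all the added coordinates in the orthogonal complement of $V_n$, and let $V$ be the resulting subspace. The numbers $R_*$, $1/r$ and $\operatorname{Lip}(\gamma)$ are bounded by absolute powers of $2L/\delta$. Property 2 of Theorem 4 writes $h_\gamma$ as a composition of at most $\epsilon^{-1}(2L/\delta)^C$ blocks of the required form. Adding the translation from Step 2 and increasing $C$ completes the proof. ∎
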